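# Using Combinatorial Separation Algorithms in Arbitrary Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Let a polyhedron in $d$ dimensions be given by a separation subroutine. Suppose that the subroutine presents each inequality it returns as an integer combination, with $L$-bit multipliers, of $n\ge d$ known affine functions with arbitrary real coefficients. We show that a linear objective function can then be optimized over the polyhedron, exactly and deterministically, with $(nL)^{O(\log n)}$ arithmetic operations and calls to the subroutine. This bound does not depend on the real numbers involved, and $d$ need not be fixed. The subroutine may be nonlinear, and it may return any violated inequality of the required form. We use the recent strongly polynomial algorithm for explicit linear programs as a building block.

As a consequence, the theorem of Norton, Plotkin and Tardos extends to variable dimension, with a quasi-polynomial bound, for linear separation algorithms that return a violated inequality and have polylogarithmic multiplicative depth. We also find an exact correlated equilibrium of a polymatrix, graphical or congestion game with explicitly listed actions in a quasi-polynomial number of operations, independent of the size of the payoffs.

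## 1 Introduction

Linear programs that are written out explicitly can now be solved in strongly polynomial time. The first such algorithm is due to OpenAI [15], and Li, Tang and Fang [11] have given a faster one. The running times are polynomial in the number of inequalities. They are therefore of no direct use for the many linear programs that have exponentially many inequalities and are specified by a separation subroutine.

The standard tool for such programs is the ellipsoid method (see Grötschel, Lovász and Schrijver [7]), whose number of steps grows with the length of the data. Parts of this dependence have been removed. Frank and Tardos [6] allow an arbitrary objective function over a polyhedron with short vertices. Jiang [10] allows arbitrary separating hyperplanes, provided that the set of optimal solutions has short rational vertices. Dadush, Végh and Zambelli [5] allow an arbitrary objective function and right hand side, and their bound depends on a condition number of the constraint matrix. None of these results gives a bound independent of the data when real parameters enter the constraint matrix itself.

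Such bounds are known in fixed dimension. Building on the parametric search of Megiddo [12], Norton, Plotkin and Tardos [14] showed that a *linear* separation algorithm with $t$ steps and $q$ comparisons yields an optimization algorithm with $O(q^dt)$ steps. Cohen and Megiddo [4] obtained related results, and Toledo [21] allowed polynomial comparisons. For ratio problems, which have one parameter, Radzik [18] bounded the number of steps of Newton's method using only the fact that all coefficients are small integer combinations of a few real numbers. Norton, Plotkin and Tardos pointed out that a version of their theorem in variable dimension would give a strongly polynomial algorithm for linear programming. Now that such an algorithm exists, it is natural to ask whether separation implies optimization in every dimension, at a cost independent of the numbers.

In this paper we answer the question, up to a quasi-polynomial bound, for *combinatorial* separation algorithms. These present each violated inequality as a combination of $n$ fixed real affine functions, with integer multipliers of $L$ bits. Typically the multipliers describe a cut, a tree, a matching or a strategy profile, and the affine functions carry the numerical data. We prove that $(nL)^{O(\log n)}$ calls to the separation algorithm suffice for exact optimization. The number of other operations is polynomial in this quantity and in $d$. We do not look inside the separation algorithm, and we do not require it to find a most violated inequality. It has to work only for the instance at hand, so it may well be NP-hard to optimize a linear function over the multiplier vectors.

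The result falls short of a full variable-dimensional version of [14] in two respects. The bound is quasi-polynomial rather than polynomial. Also, a linear algorithm that multiplies many input numbers together may need exponentially many affine functions to express its answers. Among linear algorithms that return a violated inequality, we obtain a quasi-polynomial bound for those of polylogarithmic multiplicative depth. We also show that some restriction on the degree is unavoidable if the separation algorithm is used only as an oracle.

Our algorithm works in the space of values of the $n$ affine functions, where the inequalities returned so far define a rational cone. We assign a *height*, lying in a polynomial range, to certain points of this cone. We then look for a dual solution all of whose violators have small height. A round of column generation lowers the height of the violators by one unit. A Radon point of several dual solutions, each of which gains $s$ units, gains $2s$ units. Hence a recursion of logarithmic depth eliminates all violators.

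Several earlier ideas enter this scheme. Iterated Radon points were used to approximate centerpoints by Clarkson, Eppstein, Miller, Sturtivant and Teng [3], and by Miller and Sheehy [13], who double the depth at each step. Recursing on the violators of earlier solutions is the basis of Clarkson's algorithm [2]. The shape of the recursion resembles the parity game algorithm of Parys [17]. The height combines the inscribed ellipsoids of Tarasov, Khachiyan and Erlikh [19] with a descent to faces in the spirit of Tardos [20].

One application uses the full generality of the model. Papadimitriou and Roughgarden [16], and Jiang and Leyton-Brown [9], compute correlated equilibria of compactly represented games by the ellipsoid method. Their separation algorithm is nonlinear, and it finds only *some* violated inequality. We obtain an exact equilibrium in a quasi-polynomial number of operations for arbitrary real payoffs. We know of no earlier bound of this kind.

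Section 2 gives the optimization algorithm. Section 3 applies it to linear separation algorithms and to linear programs with side constraints. Section 4 treats correlated equilibria.

## 2 From Separation to Optimization

We begin with the model and the known results that we use. Next we define heights and show how to cover the highest points of a region by a small polytope. Finally we describe the algorithm.

Points are column vectors; multipliers, objective functions and dual solutions are row vectors. An *operation* is an arithmetic operation or comparison on real numbers, or a bit operation. We are given integers $n\ge2$ and $L\ge1$, a real $n\times d$ matrix $C$, and a vector $b\in\mathbf R^n$. The coordinates of
$$w(z)=b-Cz$$
are called the *generators*. A *cut* is a vector $g\in\mathbf Z^n$ with $\|g\|_\infty\le2^L$, and it stands for the inequality $gw(z)\ge0$.

A *combinatorial separation algorithm* for $\mathcal P\subseteq\mathbf R^d$ takes a point $z\in\mathbf R^d$. It accepts if $z\in\mathcal P$. Otherwise it returns a cut $g$ that is violated by $z$ and satisfied by all of $\mathcal P$. Thus $\mathcal P$ is the polyhedron defined by the cuts that can be returned. We wish to maximize $cz$ over $\mathcal P$.

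We use three known results.

- **Linear programming** [15], [11, Theorem 1]. For an explicit linear program with real data, one can find an optimal primal-dual pair, or a feasible point and an improving ray, or a Farkas certificate. The algorithm is deterministic, and the number of operations is polynomial in the numbers of rows and columns. On rational data all intermediate numbers have polynomial length. Systems containing strict inequalities are solved by maximizing a common slack, as in [14, Lemma 2.2].

- **The ellipsoid method** [7, Section 4.3]. Let $\mathcal B$ be a compact convex set with a membership test for rational points. Suppose that we know two concentric balls with rational data, one inside $\mathcal B$ and one containing it. Then one can find a rational point of $\mathcal B$ that maximizes a given coordinate to within $\epsilon$. The number of tests and bit operations is polynomial in the dimension and in the lengths of the balls and of $\epsilon$.

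- **Preprocessing** [6, Section 3]. Given a nonzero $v\in\mathbf R^n$ and an integer $N$, one can write $v=\sum_{i=1}^m\gamma_iv_i$ with $m\le n$, nonzero integer vectors $v_i$, and positive $\gamma_i$ such that $\gamma_i\|v_i\|_\infty\le\gamma_{i-1}/N$ for $i\ge2$. One can also find an integer vector $\bar v$ such that $g\bar v$ and $gv$ have the same sign for all integer $g$ with $\|g\|_1<N$. The number of operations and the length of $\bar v$ are polynomial in $n$ and $\log N$. (The algorithm is stated for rational $v$, but it uses $v$ only through arithmetic operations and comparisons.)

The last result lets us test a ray with a single query.

**Lemma 2.1** Given $z_0,r\in\mathbf R^d$, we can compute, with polynomially many operations, a number $M>0$ such that every cut satisfied by $z_0+Mr$ is satisfied by $z_0+M'r$ for all $M'\ge M$.

*Proof:* If $Cr=0$, take $M=1$. Otherwise decompose $v=Cr$ as above with $N=4n2^L$. Let $g$ be a cut with $gv\ne0$, and let $i$ be the first index with $gv_i\neq0$. Then
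$$|gv|\ge\gamma_i-\tfrac14\sum_{l>i}\gamma_{l-1}\ge\gamma_i/2\ge\gamma_m/2 .$$
Take $M=2(1+2^L\|w(z_0)\|_1)/\gamma_m$. Every cut with $gCr>0$ is then violated by $z_0+Mr$. For all other cuts, $gw$ is nondecreasing along the ray. ■

The algorithm maintains the set $S$ of cuts returned so far, which is initially empty. Let
$$K=\{x\in[-1,1]^n:\ gx\ge0\text{ for all }g\in S\}.$$
Write the inequalities defining $K$ as $h(x)\ge0$ for $h\in H$, and put
$$\Delta=(4n2^L)^n,\qquad W=\Delta^{n^2+3n+1},\qquad \eta=(10n)^{-4}.$$
The number $\Delta$ bounds $|H|$, the norm of the gradient of every $h\in H$, and the absolute value of every subdeterminant of the matrix of these gradients.

For $x\in K$, let $j(x)$ be the dimension of the smallest face of $K$ containing $x$. We call $x$ a *candidate* if
$$h(x)=0\quad\text{or}\quad h(x)\ge\Delta^{-j(x)-1}\qquad\text{for every }h\in H.$$
By the *volume* of an ellipsoid we mean the product of its semi-axes. Let $V(x)$ be the largest volume of a $j(x)$-dimensional ellipsoid in $K$ with center $x$, and let $V(x)=1$ if $j(x)=0$. The *height* of a candidate is
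$$\ell(x)=\eta^{-1}\ln\big(W^{j(x)+1}V(x)\big).$$
All these notions depend on $S$, so they change as the algorithm runs. Heights are used only in the analysis.

**Lemma 2.2**
(a) Every vertex of $K$ is a candidate.
(b) Every height lies strictly between $0$ and $\Lambda=\eta^{-1}(n+2)\ln W$. If $x$ and $y$ are candidates, possibly at different times, and $j(x)>j(y)$, then $\ell(x)>\ell(y)+1$.
(c) Adding cuts to $S$ creates no new candidates and increases no heights.

*Proof:* At a vertex, every $h$ is an integer multiple of $1/D$ for some subdeterminant $D$. This proves (a).

Let $x$ be a candidate. In the affine hull of its smallest face, the ball of radius $\Delta^{-n-2}$ about $x$ lies in $K$. No semi-axis of an ellipsoid in $K$ exceeds $\sqrt n$. Hence $\Delta^{-n(n+2)}\le V(x)\le\Delta^n$. The ratio of these two bounds is $W/\Delta$, and (b) follows.

Finally, let $x$ be a candidate after cuts are added. Before, $j(x)$ was at least as large, so the threshold $\Delta^{-j(x)-1}$ was no larger and $x$ was a candidate. If $j(x)$ has dropped, then the height has dropped by (b). If not, then $V(x)$ has not increased, since $K$ has only shrunk. ■

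A *region* is a set $Q=\{x\in\mathbf R^n:\lambda_1x<0,\dots,\lambda_mx<0\}$ given by $m\ge0$ real vectors. Its height $\ell(Q)$ is the supremum of the heights of the candidates in $Q$, or $-\infty$ if there are none. In Lemmas 2.3 and 2.5, "polynomial time" means a number of operations polynomial in $n$, $L$, $|S|$ and $m$.

For a face $F$ of $K$, let $H_F$ consist of those $h\in H$ that do not vanish identically on $F$. If $F$ has dimension $j$, then the candidates in $Q$ whose smallest face is $F$ form the convex set
$$Z=\{x\in Q\cap F:\ h(x)\ge\Delta^{-j-1}\text{ for all }h\in H_F\}.$$

**Lemma 2.3** In polynomial time we can either conclude that $Q$ contains no candidate, or find a face $F$ that contains all candidates in $Q$ and has $Z\neq\emptyset$.

*Proof:* Start with $F=K$. We maintain the property that $F$ contains all candidates in $Q$. Stop if $Q\cap F=\emptyset$ or if $Z\ne\emptyset$.

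Otherwise some $h\in H_F$ is less than $\Delta^{-j}$ everywhere on $Q\cap F$. Indeed, if not, choose for each $h\in H_F$ a point of $Q\cap F$ at which $h\ge\Delta^{-j}$. There are at most $\Delta$ of these points, so their average lies in $Z$.

Since $Z$ is empty, every candidate $x\in Q$ has $j(x)\le j-1$. Thus $h(x)$ is either $0$ or at least $\Delta^{-j}$, and so it is $0$. We may therefore replace $F$ by $\{x\in F:h(x)=0\}$. The dimension drops, so there are at most $n+1$ replacements. All the tests are linear programs. ■

Let $F$ and $Z$ be as found in Lemma 2.3, and suppose that $j\ge1$. Put $V^*=\sup_{x\in Z}V(x)$. Call a $j$-dimensional ellipsoid in $F$ *large* if its center is in $Z$ and its volume is at least $e^{-\eta}V^*$. The next lemma says that all large ellipsoids nearly coincide.

**Lemma 2.4** Let $\mathcal E$ and $\mathcal E'$ be large. Choose coordinates on the affine hull of $F$ in which $\mathcal E$ is the unit ball about the origin. Then the center $y$ of $\mathcal E'$ satisfies $\|y\|\le0.12/n$, and $\mathcal E'$ contains the ball of radius $0.97$ about $y$.

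*Proof:* Measure volumes in the new coordinates, so that $V^*\le e^\eta$. After a rotation, $\mathcal E'=y+A\mathcal E$, where $A$ is diagonal with positive entries $a_i$, and $\prod a_i\ge e^{-\eta}V^*$.

By convexity, the ellipsoid $y/2+\frac12(I+A)\mathcal E$ lies in $F$ and its center lies in $Z$. Hence $\prod(1+a_i)/2\le V^*$, and
$$\prod_i\Big(1+\frac{(1-a_i)^2}{4a_i}\Big)=\prod_i\frac{(1+a_i)^2}{4a_i}\le e^\eta V^*\le e^{2\eta}\le1+\tfrac94\eta .$$
It follows that every $a_i$ is at least $1-\sigma$, where $\sigma=3\sqrt\eta=0.03/n^2$. This gives the second claim.

Now $F$ contains the balls of radius $1-\sigma$ about $0$ and about $y$. Their convex hull contains an ellipsoid centered at $y/2$ with one semi-axis $1-\sigma+\|y\|/2$ and all others $1-\sigma$. Therefore $(1-\sigma)^n(1+\|y\|/2)\le V^*\le e^\eta$. Since $e^\eta(1-\sigma)^{-n}\le1+2n\sigma$, we get $\|y\|\le4n\sigma=0.12/n$. ■

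**Lemma 2.5** Let $Q$ be a region that contains a candidate, and let $\ell_0$ be its current height. In polynomial time we can compute a set $\Sigma(Q)$ of at most $2n$ rational points, of length polynomial in $n$ and $L$, with the following properties.
(a) Every candidate in $Q$ of height greater than $\ell_0-1$ is in the convex hull of $\Sigma(Q)$.
(b) If at some later time a point of $\Sigma(Q)$ is not in $K$, then at that time $\ell(Q)\le\ell_0-1$.

*Proof:* Apply Lemma 2.3. If $F$ is a single point, take $\Sigma(Q)=F$. Otherwise we first compute an approximation to a large ellipsoid.

Parametrize the affine hull of $F$ by $j$ of the coordinates, and measure volumes in these coordinates. This multiplies all volumes by the same factor. Now $F$ is a polytope in $[-1,1]^j$ whose inequalities have polynomial length and have slack at least $\Delta^{-j-1}$ on $Z$. So we can compute a rational $\rho\in(0,1]$, of length polynomial in $n$ and $L$, such that the ball of radius $\rho$ about any point of $Z$ lies in $F$. In particular, $V^*\ge\rho^j$. Put
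$$\kappa=\frac{\eta}{4n},\qquad\epsilon=\frac{\kappa}{2n}\Big(\frac{\rho}{2n}\Big)^n .$$

Let $B$ be the unit ball. Let $\mathcal B$ be the set of triples $(x,T,\tau)$ such that $x$ is within $\ell_\infty$-distance $\epsilon$ of the closure of $Z$, the matrix $T$ is symmetric and positive semidefinite, and
$$x+TB\subseteq F,\qquad 0\le\tau\le(\det T)^{1/j}.$$
This set is compact and convex, and all coordinates of its points are at most $n$ in absolute value. Membership of a rational point is decided by one linear program and rational arithmetic. Find a point of $Z$ and round it, by bisection, to a rational point $\tilde x$ with error at most $\epsilon/2$ in each coordinate. Then $\mathcal B$ contains the ball of radius $\epsilon/2$ about $(\tilde x,\frac\rho2I,\frac\rho4)$.

The ellipsoid method now gives a point $(x_0,T,\tau)\in\mathcal B$, of length polynomial in $n$ and $L$, with
$$\tau\ge(V^*)^{1/j}-\epsilon\ge(1-\kappa)(V^*)^{1/j}.$$
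We have $\det T\ge(\rho/2)^j$, and no eigenvalue of $T$ exceeds $n$. So every eigenvalue is at least $(\rho/2n)^n$. Some $x_1\in Z$ satisfies $\|x_1-x_0\|\le2n\epsilon$, and hence $\|T^{-1}(x_1-x_0)\|\le\kappa$.

Put $T'=(1-\kappa)T$. The ellipsoid $\mathcal E=x_1+T'B$ lies in $x_0+TB\subseteq F$, and its volume is at least $(1-\kappa)^{2n}V^*\ge e^{-\eta}V^*$. Thus $\mathcal E$ is large. Let $\Sigma(Q)$ consist of the points $x_0\pm\frac12T'e_i$ for $i=1,\dots,j$, where the $e_i$ are the unit vectors.

Use the coordinates $(T')^{-1}(x-x_1)$, in which $\mathcal E$ is the unit ball. There $\|x_0\|\le\kappa/(1-\kappa)<0.1/n$. By Lemma 2.4, the center $y$ of any large ellipsoid $\mathcal E'$ satisfies $\|y-x_0\|\le0.22/n$. This has two consequences. First, $\|y-x_0\|_1<1/2$, so $y$ is in the convex hull of $\Sigma(Q)$. Second, every point of $\Sigma(Q)$ is within $0.72$ of $y$, so $\Sigma(Q)\subseteq\mathcal E'$.

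Let $x\in Q$ be a candidate of height greater than $\ell_0-1$, now or at a later time. By Lemma 2.2, $j(x)=j$ at that time and $x\in Z$. The ellipsoid that defines $V(x)$ at that time lies in $F$ and has volume greater than $e^{-\eta}V^*$, so it is large. The first consequence gives (a). By the second, this ellipsoid contains $\Sigma(Q)$, so $\Sigma(Q)\subseteq K$ at that time. This gives (b). ■

We now describe the algorithm. Besides $S$, it records the best point accepted so far and its value $\beta$, where initially $\beta=-\infty$. Call a row vector $\lambda\in\mathbf R^n$ a *bound* if $\lambda C$ is a multiple of $c$ and
$$\lambda w(z)<0\qquad\text{for every }z\in\mathbf R^d\text{ with }cz>\beta .$$
Convex combinations of bounds are bounds, and a bound remains one when $\beta$ increases. A bound that is nonnegative on $K$ proves that no point of $\mathcal P$ has value greater than $\beta$. Our aim is to find such a bound.

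For a finite set $\Sigma\subseteq\mathbf R^n$, the *master program* is
$$\max\Big\{cz:\ w(z)=\sum_{u\in\Sigma}\mu_uu,\ \ \mu\ge0\Big\}.$$
If it is infeasible, a Farkas certificate is a vector $\lambda$ that is nonnegative on $\Sigma$ and satisfies $\lambda C=0$ and $\lambda b<0$. This vector is a bound. If the master program has an optimal solution $z_0$, then an optimal dual solution $\lambda$ is nonnegative on $\Sigma$ and satisfies $\lambda C=c$ and $\lambda b=cz_0$. In this case $\lambda w(z)=cz_0-cz$, so $\lambda$ is a bound once $z_0$ has been accepted.

The procedure BASE (see Figure 1) takes a list $\mathcal Q$ of regions and uses their sets $\Sigma(Q)$ as the columns of the master program.

```
procedure BASE(𝒬);
  Compute Σ(Q) for each Q in 𝒬 that contains a candidate; call these regions active.
  Repeat:
    Solve the master program for the union Σ of the sets Σ(Q) with Q active.
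    Case 1: it is infeasible.
      RETURN the Farkas certificate λ.
    Case 2: it has an optimal solution z and an optimal dual solution λ.
      Run the separation algorithm on z.
      If it accepts, update the best point and β, and RETURN λ.
    Case 3: it has a feasible point z₀ and an improving ray r.
      Run the separation algorithm on z = z₀ + Mr, with M from Lemma 2.1.
      If it accepts, HALT the whole computation with the ray from z in direction r.
    The separation algorithm has returned a cut g. Add g to S.
    Deactivate every Q such that gu < 0 for some u in Σ(Q).
end.
```

Figure 1: The algorithm to gain one unit of height.

The procedure LOWER (see Figure 2) doubles the gain at each level of recursion. Put
$$\nu=n-\operatorname{rank}C+3 .$$
All bounds lie in a linear space of dimension at most $\nu-2$. Hence any $\nu$ of them satisfy a nontrivial relation $\sum\alpha_t\lambda_t=0$ with $\sum\alpha_t=0$, which can be found by Gaussian elimination. Scale $\alpha$ so that its positive entries add up to $1$. The vector
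$$\sum_{\alpha_t>0}\alpha_t\lambda_t=\sum_{\alpha_t<0}|\alpha_t|\lambda_t$$
is called a *Radon point* of the $\lambda_t$. It is a convex combination of each of two disjoint subfamilies.

```
procedure LOWER(𝒬, k);
  If k = 0, RETURN BASE(𝒬).
  Let ℛ = 𝒬.
  For t = 1, ..., ν:
    Let λ_t = LOWER(ℛ, k − 1).
    For each Q in 𝒬, append the region {x ∈ Q : λ_t x < 0} to ℛ.
  RETURN a Radon point of λ_1, ..., λ_ν.
end.
```

Figure 2: The algorithm to gain $2^k$ units of height.

**Lemma 2.6** LOWER$(\mathcal Q,k)$ calls the separation algorithm at most $\nu^k(\nu^k|\mathcal Q|+1)$ times. Unless it halts with a ray, it returns a bound $\lambda$ with the following property. If $Q\in\mathcal Q$ has height $\ell_0$ at the start of the call, then $\{x\in Q:\lambda x<0\}$ has height at most $\ell_0-2^k$ at the end.

*Proof:* We use induction on $k$. Let $k=0$. Every query $z$ has $w(z)$ in the cone generated by $\Sigma$. A returned cut satisfies $gw(z)<0$, so it is negative on some point of $\Sigma$, and at least one region is deactivated. Hence there are at most $|\mathcal Q|+1$ iterations.

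We saw above that the returned vector is a bound and is nonnegative on $\Sigma$. If $Q$ is still active, then by Lemma 2.5(a), $\lambda$ is nonnegative on every candidate in $Q$ whose height exceeded $\ell_0-1$ at the start. The claim then follows from Lemma 2.2(c). If $Q$ was deactivated, it follows from Lemma 2.5(b). If $Q$ had no candidates, it still has none.

Now let $k>0$. Each recursive call receives at most $\nu|\mathcal Q|$ regions, which gives the stated number of calls. The Radon point $\lambda$ is a convex combination of bounds, so it is a bound.

Let $x\in Q$ be a candidate at the end, with $\lambda x<0$. Each of the two subfamilies contains a vector that is negative on $x$. So there are indices $s<t$ with $\lambda_sx<0$ and $\lambda_tx<0$. After the $s$th recursive call, the region $Q_s=\{y\in Q:\lambda_sy<0\}$ has height at most $\ell_0-2^{k-1}$. This region is passed to the $t$th call. After that call, $\{y\in Q_s:\lambda_ty<0\}$ has height at most $\ell_0-2^k$. This last region contains $x$, and heights never increase. ■

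**Theorem 2.7** Let $\mathcal P\subseteq\mathbf R^d$ be given by a combinatorial separation algorithm with $n$ generators $b-Cz$ and multipliers of absolute value at most $2^L$. Let $\nu=n-\operatorname{rank}C+3$, and let $c$ be any real objective function. There is a deterministic algorithm that finds a point maximizing $cz$ over $\mathcal P$, or finds a ray in $\mathcal P$ on which $cz$ is unbounded, or concludes that $\mathcal P$ is empty. It uses
$$(nL)^{O(\log\nu)}\le(nL)^{O(\log n)}$$
calls to the separation algorithm and $d^{O(1)}(nL)^{O(\log\nu)}$ other operations. In the first and last cases, the cuts returned during the run suffice to prove optimality or emptiness.

*Proof:* Let $k$ be an integer with $\Lambda\le2^k=O(\Lambda)$, and call LOWER$(\{\mathbf R^n\},k)$. If the computation halts with a ray, then this ray lies in $\mathcal P$ by Lemma 2.1.

Otherwise we obtain a bound $\lambda$. By Lemmas 2.6 and 2.2(b), no candidate satisfies $\lambda x<0$. By Lemma 2.2(a), $\lambda$ is nonnegative on $K$, and hence on the cone $\{x:gx\ge0\text{ for all }g\in S\}$. Consequently every $z$ with $cz>\beta$ violates a cut in $S$. If $\beta=-\infty$, then the cuts in $S$ have no common solution. If not, the best accepted point is optimal.

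Since $\Lambda$ is polynomial in $n$ and $L$, we have $\nu^k=(nL)^{O(\log\nu)}$. Lemma 2.6 bounds the number of calls, and hence $|S|$, by $2\nu^{2k}$. There are $\nu^k$ calls to BASE, each with at most $\nu^k$ regions, and each region has at most $k$ inequalities. So the remaining work is polynomial in $\nu^k$, $n$, $L$ and $d$. ■

*Remark:* If $C$, $b$ and $c$ are rational of total length $D$, then all numbers in the algorithm have length $D^{O(1)}(nL)^{O(\log n)}$. The points of $\Sigma(Q)$ are short however long the inequalities of $Q$ are. Hence the master programs, and with them the queries and the vectors returned by BASE, satisfy the stated bound. Taking a Radon point multiplies lengths by $n^{O(1)}$, and this happens on $k$ levels. The computations of Lemmas 2.3 and 2.5 use numbers of length polynomial in that of their input.

*Remark:* In the "round-or-cut" method (see, for example, Carr, Fleischer, Leung and Phillips [1]), the subroutine returns only valid cuts, but it may accept a point outside $\mathcal P$ if it is able to round that point. Suppose that all accepted points satisfy a fixed set of cuts that bounds $cz$ from above. By Lemma 2.1, the algorithm then never halts with a ray. The same proof shows that it finds an accepted point at least as good as every point of $\mathcal P$, or proves that $\mathcal P$ is empty.

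## 3 Applications to Linear Programming

In this section we give two general sources of combinatorial separation algorithms. The first is a bound on the degree of the returned inequalities as polynomials in the data.

**Theorem 3.1** Let $\theta_1,\dots,\theta_p$ be given real numbers. Suppose that a separation algorithm for $\mathcal P\subseteq\mathbf R^d$ returns, for each point outside $\mathcal P$, a valid inequality that the point violates. Suppose also that it presents each coefficient, including the constant term, as a polynomial in $\theta$ of degree at most $\delta$ with integer coefficients of absolute value at most $2^L$. Put $n=(d+1)\binom{p+\delta}{\delta}$. Then one can optimize any linear function over $\mathcal P$ with $(nL)^{O(\log n)}$ operations and calls to the separation algorithm.

*Proof:* Take as generators the products of $1,z_1,\dots,z_d$ with the monomials of degree at most $\delta$ in $\theta$. Then apply Theorem 2.7. ■

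Consider a linear separation algorithm of the following form. It starts from the values $1,z_1,\dots,z_d$. It forms new values by addition, subtraction, and multiplication by one of the parameters $\theta_i$, and it branches on the signs of computed values. Along a fixed branch, every value is an affine function of $z$. When the algorithm rejects, it names a negative value whose affine function is nonnegative on $\mathcal P$. Its *multiplicative depth* is the largest number of multiplications in a chain of values, each computed from the one before.

**Corollary 3.2** Suppose that $\mathcal P\subseteq\mathbf R^d$ has a linear separation algorithm of this form with $p\ge1$ parameters, multiplicative depth at most $\delta\ge1$, and at most $t$ steps, where $t\ge\max(d,p,\delta,2)$. Then one can optimize any linear function over $\mathcal P$ with $t^{O(m^2\log t)}$ operations, where $m=\min(p,\delta)$.

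*Proof:* While running the algorithm, keep for each value its expression as a polynomial in $z$ and $\theta$. The coefficients are integers of absolute value at most $2^t$. Theorem 3.1 applies with $L=t$ and $n\le(t+1)^{m+1}$. ■

The dimension does not appear in this exponent. In particular, the bound is quasi-polynomial in $t$ whenever such an algorithm runs in polylogarithmic parallel time, whatever the number of real parameters.

*Remark:* The bound in Theorem 3.1 has to depend on the number of monomials, and not only on the number of parameters, even if $d=1$. Take the $a\delta$ parameters $4^{-la^i}$ for $0\le l<a$ and $0\le i<\delta$. For $s<a^\delta$, the number $4^{-s}$ is a monomial of degree $\delta$ in them. Let $I_0=[0,1]$. Given $I_{s-1}=[y,\,y+4^{-s+1}]$, let $I_s$ be one of the two disjoint intervals
$$[y,\;y+4^{-s}]\qquad\text{and}\qquad[y+2\cdot4^{-s},\;y+3\cdot4^{-s}],$$
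and let $\mathcal P=I_{a^\delta-1}$. An adversary answers the $s$th query by choosing $I_s$ so that it misses the query point, and returning the violated bound of $I_s$. Thus a deterministic algorithm that uses separation only as an oracle needs $a^\delta-1$ calls to find a point of $\mathcal P$.

The second source is a polyhedron with short inequalities, to which arbitrary real rows and variables are added.

**Corollary 3.3** Let $P\subseteq\mathbf R^p$ be defined by inequalities whose coefficients and right hand sides are integers of absolute value at most $2^L$. Suppose that a polynomial time algorithm either accepts a given rational point as a member of $P$ or returns one of these inequalities that the point violates. Let $A$ and $A'$ be real matrices with $m$ rows, where $A'$ has $p'$ columns. Then for any real $a$, $a'$ and $f$, the linear program
$$\max\{ax+a'y:\ x\in P,\ Ax+A'y\le f\}$$
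can be solved with $(p+p'+m+L)^{O(\log(m+2))}$ operations.

*Proof:* Take as generators $1,x_1,\dots,x_p$ and the $m$ coordinates of $f-Ax-A'y$. The corresponding matrix $C$ has rank at least $p$, so $\nu\le m+4$. The added rows are checked directly.

To separate a real point $x$ from $P$, apply preprocessing to $(x,1)$ with $N=(p+1)2^L+1$. This gives an integer vector $(\bar x,\bar t)$ of polynomial length with $\bar t>0$. The points $x$ and $\bar x/\bar t$ violate the same inequalities of $P$, so it suffices to run the given algorithm on $\bar x/\bar t$. Theorem 2.7 now applies. ■

For comparison, parametric search as in [14] pays an exponent that grows linearly with the number of added rows.

## 4 Correlated Equilibria of Compact Games

Consider a game in which player $i$ has a finite set $A_i$ of actions and receives the payoff $u_i(s)$ at the profile $s\in\prod_iA_i$. For each profile, define a row vector $R(s)$ with $d=\sum_i|A_i|^2$ coordinates by
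$$R_{iaa'}(s)=\begin{cases}u_i(a',s_{-i})-u_i(s)&\text{if }s_i=a,\\0&\text{otherwise.}\end{cases}$$
Here $(a',s_{-i})$ is the profile obtained when player $i$ switches to $a'$. A *correlated equilibrium* is a probability distribution $y$ on profiles such that $\sum_sy_sR(s)\le0$. This is a linear program with exponentially many variables, and the payoffs appear in its constraint matrix.

We say that the game has a *compact representation of size $t$* if $2\le d\le t$ and the following two conditions hold.

1. The payoffs are $u_i(s)=\sum_{l=1}^pk_{il}(s)\theta_l$, where $\theta_1,\dots,\theta_p$ are given real numbers and $p\le t$. The $k_{il}(s)$ are integers of absolute value at most $2^t$, and they can be computed from $s$ in $t$ steps.
2. The expected payoffs under any product distribution can be computed with $t$ operations.

Polymatrix games and graphical games have such representations, of size polynomial in the number of entries in their payoff tables. These entries are the parameters, and expectations are sums over the tables. The same holds for congestion games with explicitly listed actions. There the parameters are the delays of each resource at each load, and the distribution of each load is found by dynamic programming.

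The following lemma is due to Jiang and Leyton-Brown [9], who built on Hart and Schmeidler [8] and Papadimitriou and Roughgarden [16]. We include the proof to show that the number of operations does not depend on the payoffs.

**Lemma 4.1** Given a compact representation of size $t$ and a nonnegative vector $z\in\mathbf R^d$, one can find a profile $s$ with $R(s)z\le0$ using $t^{O(1)}$ operations.

*Proof:* For a product distribution $\pi$, let $U_i(a)$ be the expected payoff of player $i$ for the action $a$ when the others follow $\pi$. Then
$$\mathbf E_\pi[R(s)z]=\sum_i\sum_{a\in A_i}U_i(a)\Big(\sum_{a'}\pi_i(a')z_{ia'a}-\pi_i(a)\sum_{a'}z_{iaa'}\Big).$$
Choose $\pi_i$ to be a stationary distribution of the Markov chain on $A_i$ with transition rates $z_{iaa'}$. It can be found by linear programming. Every expression in parentheses then vanishes, so the expectation is $0$.

Now take the players one at a time, and replace $\pi_i$ by a single action for which the expectation stays nonpositive. Such an action exists because the expectation is linear in $\pi_i$. It can be found using the formula above. ■

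**Theorem 4.2** Given a game with arbitrary real parameters and a compact representation of size $t$, one can find an exact correlated equilibrium, supported on at most $d+1$ profiles, with $t^{O(\log t)}$ operations.

*Proof:* Let
$$\mathcal P=\{z\in\mathbf R^d:\ z\ge0,\ \ R(s)z\ge1\text{ for every profile }s\}.$$
Checking the signs of $z$ and then applying Lemma 4.1 gives a separation algorithm for $\mathcal P$ that never accepts. It is combinatorial with the generators $1$, $z_{iaa'}$ and $\theta_lz_{iaa'}$, and with $L=t+1$.

By Theorem 2.7, after $t^{O(\log t)}$ operations we have a list of $t^{O(\log t)}$ profiles whose inequalities $R(s)z\ge1$ have no nonnegative solution. By Farkas' lemma, some probability distribution $y$ on this list satisfies $\sum_sy_sR(s)\le0$. We find it by solving an explicit linear program, and we reduce its support to $d+1$ profiles by Carathéodory's elimination. ■

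## References

[1] R. D. Carr, L. K. Fleischer, V. J. Leung, and C. A. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. In *Proc. 11th ACM-SIAM Symposium on Discrete Algorithms*, pages 106–115, 2000.

[2] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42:488–499, 1995.

[3] K. L. Clarkson, D. Eppstein, G. L. Miller, C. Sturtivant, and S.-H. Teng. Approximating center points with iterative Radon points. *International Journal of Computational Geometry and Applications*, 6:357–377, 1996.

[4] E. Cohen and N. Megiddo. Maximizing concave functions in fixed dimension. In *Complexity in Numerical Optimization*, pages 74–87. World Scientific, 1993.

[5] D. Dadush, L. A. Végh, and G. Zambelli. On finding exact solutions of linear programs in the oracle model. In *Proc. 33rd ACM-SIAM Symposium on Discrete Algorithms*, 2022. Full version: arXiv:2606.11820.

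[6] A. Frank and É. Tardos. An application of simultaneous diophantine approximation in combinatorial optimization. *Combinatorica*, 7:49–65, 1987.

[7] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer Verlag, 1988.

[8] S. Hart and D. Schmeidler. Existence of correlated equilibria. *Mathematics of Operations Research*, 14:18–25, 1989.

[9] A. X. Jiang and K. Leyton-Brown. Polynomial-time computation of exact correlated equilibrium in compact games. *Games and Economic Behavior*, 91:347–359, 2015.

[10] H. Jiang. Minimizing convex functions with rational minimizers. *Journal of the ACM*, 70(1), 2023.

[11] Y. Li, J. Tang, and C. Fang. Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations. arXiv:2612.15390, 2026.

[12] N. Megiddo. Combinatorial optimization with rational objective functions. *Mathematics of Operations Research*, 4:414–424, 1979.

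[13] G. L. Miller and D. R. Sheehy. Approximate centerpoints with proofs. *Computational Geometry*, 43:647–654, 2010.

[14] C. H. Norton, S. A. Plotkin, and É. Tardos. Using separation algorithms in fixed dimension. Technical Report 866, School of Operations Research and Industrial Engineering, Cornell University, 1989. Also *Journal of Algorithms*, 13:79–98, 1992.

[15] OpenAI. Preprint on strongly polynomial linear programming, 2026. Cited as described in [11].

[16] C. H. Papadimitriou and T. Roughgarden. Computing correlated equilibria in multi-player games. *Journal of the ACM*, 55(3), 2008.

[17] P. Parys. Parity games: Zielonka's algorithm in quasi-polynomial time. In *Proc. 44th International Symposium on Mathematical Foundations of Computer Science*, 2019.

[18] T. Radzik. Newton's method for fractional combinatorial optimization. In *Proc. 33rd IEEE Symposium on Foundations of Computer Science*, pages 659–669, 1992.

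[19] S. P. Tarasov, L. G. Khachiyan, and I. I. Erlikh. The method of inscribed ellipsoids. *Soviet Mathematics Doklady*, 37:226–230, 1988.

[20] É. Tardos. A strongly polynomial algorithm to solve combinatorial linear programs. *Operations Research*, 34:250–256, 1986.

[21] S. Toledo. Maximizing non-linear concave functions in fixed dimension. In *Proc. 33rd IEEE Symposium on Foundations of Computer Science*, pages 676–685, 1992.
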